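# ON JAMMING IN POLAK'S METHOD OF FEASIBLE DIRECTIONS WITH PROJECTION OPERATORS

Claude

*Autonomous unpublished manuscript*

**Résumé.** — *Contrairement au théorème énoncé par Polak en 1969, sa méthode de directions réalisables avec projecteurs peut converger vers un point non optimal d'un programme convexe à données quadratiques. Pour des données assez régulières, cela exige une tolérance exceptionnelle. Sous les hypothèses de Polak et pour un coût fortement convexe, la convergence est garantie pour toute tolérance admissible si et seulement si les exposants de Hölder des gradients dépassent 1/3 pour le coût et 1/2 pour les contraintes.*

## INTRODUCTION

Wolfe [2] showed that a feasible directions method which looks only at the active constraints can jam, that is, converge to a point which is not optimal. The classical remedy, due to Zoutendijk [3], is to look at the ε-active constraints as well. In section IV of [1], Polak combined this remedy with Rosen's gradient projection [4] and an inward correction. His theorem (88) states that all accumulation points of the resulting algorithm are optimal, for continuously differentiable convex programs whose ε-active gradients are linearly independent.

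We show that this statement is false, and we examine how much of it can be kept. All our results are under the hypotheses of [1].

- The algorithm jams, from an open set of starting points, on a problem in three variables with convex quadratic cost and constraints. The tolerance must be matched to the problem: for a fixed problem of class $C^{n+1}$ in $R^n$, the tolerances which permit jamming have measure zero.
- Suppose that the cost is strongly convex, and that the gradients of the cost and of the constraints are locally Hölder with exponents $\alpha_0$ and $\alpha$. Polak's statement holds throughout this class **if and only if $\alpha_0>1/3$ and $\alpha>1/2$**.
- In this class, if $\alpha_0>1/3$ and $\alpha=1/2$, all sufficiently small tolerances are safe. For each $\alpha<1/2$ there is a single problem, with strongly convex quadratic cost, on which every tolerance leads to jamming from some starting point.

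For linear constraints, Du and Zhang [5] proved that Rosen's method converges even without an ε procedure. Polak's projection algorithms were discussed or modified by Zhang [6] and Du [7]. We have not been able to consult these two papers, and we claim no priority for noticing that the proof in [1] is incomplete. We know of no earlier counterexample to the theorem, and of no earlier form of the two thresholds. One of our examples builds a convex function around a prescribed sequence, an approach used for other algorithms in [8] and [9]. The general convergence theorem (17) of [1] is not in question.

## I. PRELIMINARY RESULTS

(1) **Problem :** Let $f^0,\dots,f^m:R^n\to R$ be convex and continuously differentiable. Minimize $f^0$ on $\Omega=\{x\mid f^i(x)\le0,\ i=1,\dots,m\}$. We assume that $\Omega$ has an interior, and that $\Omega$ is compact or the level sets of $f^0$ are bounded.

(2) **Definition :** For $x\in\Omega$ let $I_\varepsilon(x)=\{i\ge1\mid f^i(x)\ge-\varepsilon\}$. A tolerance $\bar\varepsilon>0$ is *admissible* if, for every $x\in\Omega$, the vectors $\nabla f^i(x)$, $i\in I_{\bar\varepsilon}(x)$, are linearly independent.

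These are the hypotheses (1), (76) and (77) of [1]. When the vectors $\nabla f^i(x)$, $i\in I$, are independent, we let $F_I$ be the matrix which has them as columns, and write

$$\nabla f^0(x)=\sum_{i\in I}\xi^i_I(x)\nabla f^i(x)+p_I(x),\qquad F_I^Tp_I(x)=0.\tag{3}$$

If $x\in\Omega$, $I\subset I_0(x)$, $p_I(x)=0$ and $\xi_I(x)\le0$, then $x$ is optimal. Let $j\in I$, let $K=I-j$, and let $\nu_j$ be the component of $\nabla f^j$ orthogonal to the columns of $F_K$. Then

$$p_K=p_I+\xi_I^j\nu_j,\qquad \|p_K\|^2=\|p_I\|^2+(\xi_I^j)^2\|\nu_j\|^2,\qquad\langle\nabla f^j,p_K\rangle=\xi^j_I\|\nu_j\|^2.\tag{4}$$

The following is algorithm (79) of [1]. We have moved its optimality test to the beginning, which does not change the iterates.

(5) **Algorithm :** An admissible $\bar\varepsilon$ and a point $x\in\Omega$ are given.

*Step 1:* Stop if $x$ is optimal. Otherwise set $\varepsilon=\bar\varepsilon$.

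*Step 2:* Set $I=I_\varepsilon(x)$. If $\|p_I\|^2>\varepsilon$, set $K=I$ and go to step 4.

*Step 3:* Among the indices with $\xi_I^j>0$, if there are any, choose one which maximizes $\|p_{I-j}\|$. If $\|p_{I-j}\|^2>\varepsilon$, set $K=I-j$ (we say that $j$ is *released*) and go to step 4. In all other cases halve $\varepsilon$ and return to step 2.

*Step 4:* Set

$$v=-\beta p_K+w,\qquad w=-\varepsilon F_K(F_K^TF_K)^{-1}(1,\dots,1)^T,\tag{6}$$

with $w=0$ if $K$ is empty. Here $\beta\ge1$ is the smallest number such that $\langle\nabla f^i(x),v\rangle\le-\varepsilon$ for $i=0$ and for the released index, if there is one.

*Step 5:* Replace $x$ by the first minimizer of $f^0$ on $\Omega\cap\{x+tv\mid t\ge0\}$ and return to step 1.

Note that $\langle\nabla f^i(x),v\rangle=-\varepsilon$ for all $i\in K$.

(7) **Definition :** The algorithm *jams* if it constructs an infinite sequence with a non-optimal accumulation point.

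Theorem (88) of [1] asserts that this never happens. Three of our examples use variables $x=(u,y,z)$, with $y,z$ scalar, and the constraints

$$f^1=-y/\Lambda,\qquad f^2=y+z+\varphi(u),\tag{8}$$

where $\Lambda>0$ and $\varphi$ is convex. These two constraints have independent gradients everywhere. We compute the direction for them once and for all.

(9) **Lemma :** Let $x\in\Omega$ and $I_{\bar\varepsilon}(x)=\{1,2\}$, with $f^1,f^2$ as in (8). Write $\nabla f^0(x)=(a,b,c)$ and $\rho=\langle a,\nabla\varphi(u)\rangle+c$. Suppose that

$$\|a\|^2+c^2>\bar\varepsilon,\qquad 0<\rho\le\frac{(1+\Lambda)\bar\varepsilon}{1+\Lambda|b|},$$

and that one of the following two conditions holds:

$$\|a\|^2+b^2+c^2-\frac{(\rho+b)^2}{2+\|\nabla\varphi\|^2}\le\bar\varepsilon;\tag{10}$$

$$\|a\|^2+c^2-\frac{\rho^2}{1+\|\nabla\varphi\|^2}\le\bar\varepsilon\quad\text{and}\quad b\ge\rho.\tag{11}$$

Then the algorithm releases the index 2, with $\varepsilon=\bar\varepsilon$, and

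$$\beta=\frac{(1+\Lambda)\bar\varepsilon}{\rho},\qquad\frac v\beta=\Big(-a,\ \frac{\Lambda\rho}{1+\Lambda},\ -c\Big).\tag{12}$$

*Proof:* Let $I=\{1,2\}$. We have $p_{\{1\}}=(a,0,c)$ and $\nu_2=(\nabla\varphi,0,1)$. By (3) and (4),

$$\xi_I^2=\rho/(1+\|\nabla\varphi\|^2)>0,\qquad \xi_I^1=\Lambda(\xi_I^2-b).$$

The left side of (10) is $\|p_{\{2\}}\|^2$, and that of the first inequality in (11) is $\|p_I\|^2$. In both cases, therefore, $\|p_I\|^2\le\bar\varepsilon<\|p_{\{1\}}\|^2$. Under (10) the index 1 cannot win the comparison in step 3, and under (11) it is not a candidate. Hence $K=\{1\}$ and $w=(0,\Lambda\bar\varepsilon,0)$.

The requirement on $f^2$ reads $-\beta\rho+\Lambda\bar\varepsilon\le-\bar\varepsilon$, and its least solution is the $\beta$ of (12). This value satisfies $\beta\ge1+\Lambda|b|$, so that $\langle\nabla f^0,v\rangle\le-\beta\bar\varepsilon+\Lambda\bar\varepsilon|b|\le-\bar\varepsilon$. Thus $v$ is a feasible descent direction, and the algorithm has not stopped in step 1. Q.E.D.

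## II. JAMMING ON A QUADRATIC PROBLEM

(13) **Theorem :** The problem in the variables $x=(s,y,z)\in R^3$ given by

$$f^0=s+\tfrac12(y+z)^2,\quad f^1=-\tfrac13y,\quad f^2=y+z+\tfrac12s^2,\quad f^3=\|x\|^2-36\tag{14}$$

satisfies the assumptions in (1), and $\bar\varepsilon=1$ is admissible. With this tolerance, the algorithm converges to a non-optimal point from every starting point such that

$$0<s<\tfrac15,\qquad 0<y<3-s,\qquad-\tfrac34s^2<y+z\le-\tfrac12s^2.\tag{15}$$

*Proof:* The set $\Omega$ is compact and contains the set (15), which has an interior.

We first check admissibility. On $\Omega$ we have $y\ge0\ge z$. Since $\nabla f^1$ and $\nabla f^2$ are independent, a dependence among the gradients indexed by $I_1(x)$ requires $\|x\|^2\ge35$ and

$$x=\lambda_1(0,1,0)+\lambda_2(s,1,1),$$

where $\lambda_i\ne0$ only if $i\in I_1(x)$. Then $\lambda_2=z$ and $s=sz$, so $s=0$. If $\lambda_1=0$, then $y=z=0$. Otherwise $y\le3$, and either $z=0$ or $y+z\ge-1$. In every case $\|x\|^2\le25$, a contradiction.

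Now let $x$ satisfy (15), and set $r=y+z$. Then $I_1(x)=\{1,2\}$. We apply lemma (9) with $\Lambda=3$, $a=1$, $b=c=r$ and $\rho=s+r\in(0,1/5)$. Its first two hypotheses hold because $0<|r|<1$. Condition (10) holds because

$$2r^2<\frac{2s^2}{25}<\frac{(3s/5)^2}{3}<\frac{(s+2r)^2}{2+s^2}.$$

The search direction is therefore $h=(-1,\,3\rho/4,\,-r)$, and

$$f^2(x+th)=f^2(x)-\tfrac14\rho t+\tfrac12t^2.$$

At $t=s$ this equals $r+\frac34s^2-\frac14sr>0$. Hence it has a unique positive root $t^*$, and $t^*<s$. Along $h$ the variable $y$ increases and $y+s$ decreases, so $x+t^*h$ again satisfies (15).

On $[0,t^*]$ the sum $y+z$ is negative and increasing, and $s$ is decreasing, so the cost decreases. The next iterate is thus $x+t^*h$.

From the first iterate onwards $f^2=0$ and $t^*=\rho/2$, which gives

$$s_{k+1}=\tfrac12s_k+\tfrac14s_k^2.$$

Consequently $s_k\to0$, and $x_k$ tends to a point $(0,\hat y,-\hat y)$ of cost $0$. The feasible point $(-1,0,-\frac12)$ has cost $-\frac78$. Q.E.D.

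(16) **Remark :** The proof in [1] asserts, after its formula (93), that $v$ is bounded near a non-optimal point. Here $\beta=4/\rho\to\infty$. The value $\bar\varepsilon=1$ plays no special role: replacing each $f^i(x)$ by $\bar\varepsilon f^i(x/\sqrt{\bar\varepsilon})$ gives an example for any prescribed tolerance.

One might blame the correction $w$ or the scaling of the constraints. The next example depends on neither.

(17) **Proposition :** There is a problem (1) in $R^2$, with one constraint and locally Lipschitz gradients, on which the algorithm with $\bar\varepsilon=1$ jams while moving along $-\nabla f^0$ at every step.

*Proof:* Let $\varphi(s)=e^{-1/s^2}$ and $\psi(s)=2\varphi(s)/s$ on an interval $(0,s_1]$ so short that both are convex. Extend them by zero to the left and by their tangents to the right. Writing $t_+=\max\{t,0\}$, set

$$f^0=s+\tfrac12(\psi(s)-y)_+^2+(s^2+y^2-1)_+^2,\qquad f^1=y+\varphi(s).$$

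Every tolerance is admissible. Consider a boundary point $(s,-\varphi(s))$ with $s>0$ small. There $\nabla f^0=(1+\eta\psi',-\eta)$, with $\eta=(2+s)\varphi/s$. Since $\varphi'=2\varphi/s^3$ and $0<\psi'\le4\varphi/s^4$, we have $\eta=o(\varphi')$ and $\eta\psi'=o(\varphi'^2)$. Hence

$$\langle\nabla f^0,\nabla f^1\rangle>0,\qquad\|p_{\{1\}}\|^2=\frac{(1+\eta\psi'+\eta\varphi')^2}{1+\varphi'^2}<1<\|\nabla f^0\|^2.$$

The constraint is released, and the direction is $-\nabla f^0$. This half-line meets $s=0$ at the infeasible height $-\varphi+s\eta/(1+\eta\psi')>0$. The cost decreases up to that point, because $\nabla f^0$ is close to $(1,0)$.

The next iterate is therefore a boundary point with a smaller positive $s$. All iterates have positive cost, while the feasible point $(-1,0)$ has cost $-1$. Q.E.D.

## III. NECESSARY CONDITIONS FOR JAMMING

In this section $\{x_k\}$ is a sequence on which the algorithm jams, with ties in step 3 broken arbitrarily. We write $\varepsilon_k,I_k,\beta_k,w_k,v_k$ for the quantities used in step 4 at $x_k$, and set

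$$e_k=v_k/\|v_k\|,\qquad\sigma_k=\varepsilon_k/\|v_k\|,\qquad t_k=\|x_{k+1}-x_k\|,\qquad R_k=\sum_{l\ge k}t_l.$$

The letter $C$ denotes constants independent of $k$.

(18) **Lemma :** We have $R_0<\infty$, so that $x_k$ converges to a point $\hat x$. Let

$$\omega_k=\sup_{l\ge k}\ \max_{i\ge1}\|\nabla f^i(x_l)-\nabla f^i(\hat x)\|.$$

For all large $k$, $\varepsilon_k$ equals a constant $\varepsilon>0$ and, with $I=I_k$,

$$\langle\nabla f^i(x_k),e_k\rangle=-\sigma_k\ \text{ for all } i\in I,\qquad 0<\sigma_k\le2\omega_k,\tag{19}$$

$$e_k=-p_I(x_k)/\|p_I(x_k)\|+O(\sigma_k),\tag{20}$$

$$\|p_I(x_k)\|^2\le\varepsilon=\|p_I(\hat x)\|^2,\qquad\xi_I(\hat x)\le0.\tag{21}$$

*Proof:* The costs decrease, so the closure of the sequence is compact and contains no optimal point. By compactness, the families of gradients in (2) are uniformly independent on this closure. Thus $\xi_I$, $p_I$ and $w$ are bounded, and $\|\nu_j\|$ is bounded above and away from zero.

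Suppose that $\varepsilon_k\to0$ along a subsequence. We may assume that, along it, $x_k\to x'$ and $I_{2\varepsilon_k}(x_k)=I$ is fixed. Then $I\subset I_0(x')$. The value $2\varepsilon_k$ was rejected, so $\|p_I\|^2\le2\varepsilon_k$, and $(\xi_I^j)^2\|\nu_j\|^2\le2\varepsilon_k$ whenever $\xi_I^j>0$. In the limit $p_I(x')=0$ and $\xi_I(x')\le0$, which makes $x'$ optimal. Hence $\inf\varepsilon_k>0$.

By (6), $\|v_k\|\le C\beta_k$ and

$$-\langle\nabla f^0(x_k),v_k\rangle\ge\max\{\varepsilon_k,\ \beta_k\varepsilon_k-C\}.$$

By uniform continuity of $\nabla f^0$ on compact sets, there is therefore a $\delta>0$ such that $\langle\nabla f^0(x_k+te_k),e_k\rangle\le-\delta$ for all $k$ and all $t\in[0,\delta]$. Step $k$ lowers the cost by at least $\delta\min\{t_k,\delta\}$, and so $R_0<\infty$.

Once $t_k<\delta$, the step must be stopped by a constraint. That is, some $i\ge1$ satisfies $f^i(x_{k+1})=0$ and $\langle\nabla f^i(x_{k+1}),e_k\rangle\ge0$. For large $k$ this index lies in $I_k$, so $\langle\nabla f^i(x_k),e_k\rangle\le-\sigma_k$. Subtraction gives $\sigma_k\le2\omega_k$, and hence $\beta_k\to\infty$.

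The requirements $\beta\ge1$ and $\langle\nabla f^0,v\rangle\le-\varepsilon_k$ hold for all $\beta$ above a fixed bound. For large $k$, then, an index $j$ is released and its requirement holds with equality. This proves (19). By (4), that equality reads

$$\beta_k\,\xi_I^j\|\nu_j\|^2=\varepsilon_k+\langle\nabla f^j,w_k\rangle,$$

so that $\xi_I^j=O(1/\beta_k)=O(\sigma_k)$. It follows that

$$\|p_I(x_k)\|^2\le\varepsilon_k<\|p_{I-j}(x_k)\|^2=\|p_I(x_k)\|^2+O(\sigma_k^2),\tag{22}$$

and that $v_k/\beta_k=-p_I(x_k)+O(\sigma_k)$, which gives (20). By (4) and the choice of $j$, every positive component of $\xi_I(x_k)$ is $O(\sigma_k)$.

There are finitely many pairs $(I_k,\varepsilon_k)$, and for large $k$ each of them occurs infinitely often. Passing to the limit along such a pair gives (21), with $\varepsilon_k$ in place of $\varepsilon$.

Finally, suppose that $(I,\varepsilon)$ and $(I',\varepsilon')$ both occur infinitely often, with $\varepsilon<\varepsilon'$. Every $i\in I$ has $f^i(\hat x)\ge-\varepsilon>-\varepsilon'$, so $I\subset I'$. Then $\varepsilon'=\|p_{I'}(\hat x)\|^2\le\|p_I(\hat x)\|^2=\varepsilon$, a contradiction. Q.E.D.

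We discard finitely many iterates, so that (19)–(21) hold for all $k$ and each $I_k$ occurs infinitely often. The sets $I_k$ need not coincide. However, an index which belongs to one of them and not to another satisfies $f^i(\hat x)=-\varepsilon$. Define

$$d_k=-\frac{p_{I_k}(\hat x)}{\sqrt\varepsilon},\qquad L_k=f^0-\sum_{i\in I_k}\xi^i_{I_k}(\hat x)f^i,$$

$$\Delta_k=\nabla L_k(x_k)-\nabla L_k(\hat x),\qquad S_k=\langle\Delta_k,x_k-\hat x\rangle.$$

By (21), $d_k$ is a unit vector, $L_k$ is convex, and $\nabla L_k(\hat x)=-\sqrt\varepsilon\,d_k$. Both $d_k$ and $L_k$ range over finite sets. The next lemma limits the curvature of $L_k$ along the path.

(23) **Lemma :** Let $B>0$ be such that, for large $k$, the matrix $F=F_{I_k}$ at $x_k$ satisfies $\|F(F^TF)^{-1}\zeta\|\le B\max_i|\zeta^i|$ for all $\zeta$. Then

$$\hat x-x_k=R_k\,(d_k+o(1)),\tag{24}$$

and, for infinitely many $k$,

$$S_k\le R_k\big(B^2\sqrt\varepsilon\,\omega_k^2+C\|\Delta_k\|^2\big).\tag{25}$$

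*Proof:* Let $P=F(F^TF)^{-1}F^T$. Since $d_k$ is orthogonal to $\nabla f^i(\hat x)$ for $i\in I_k$, we have $\|Pd_k\|\le B\omega_k$. Moreover,

$$p_{I_k}(x_k)=(\mathrm{Id}-P)\nabla L_k(x_k)=(\mathrm{Id}-P)(\Delta_k-\sqrt\varepsilon\,d_k).$$

With (19) and (20) this gives

$$e_k=d_k+O(\|\Delta_k\|+\omega_k).\tag{26}$$

With (21) it gives $\varepsilon\ge\|\Delta_k-\sqrt\varepsilon\,d_k\|^2-(\|\Delta_k\|+B\sqrt\varepsilon\,\omega_k)^2$, that is,

$$-\langle\Delta_k,d_k\rangle\le B\omega_k\|\Delta_k\|+\tfrac12B^2\sqrt\varepsilon\,\omega_k^2.\tag{27}$$

To prove (24) we compare the decrease in cost with the distance to the limit, in the spirit of the slope arguments of [5]. Let $i\in I_k$. By (19), any step $l$ with $i\in I_l$ changes $f^i$ by $o(t_l)$. If $i\in I_l$ for all $l\ge k$, it follows that $f^i(\hat x)-f^i(x_k)=o(R_k)$. Otherwise let $l>k$ be the first index with $i\notin I_l$. Then $f^i(x_l)<-\varepsilon=f^i(\hat x)\le f^i(x_k)$, and the same estimate follows. In both cases $\langle\nabla f^i(\hat x),\hat x-x_k\rangle=o(R_k)$. Hence, by (3),

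$$\langle\nabla f^0(\hat x),\hat x-x_k\rangle=-\sqrt\varepsilon\,\langle d_k,\hat x-x_k\rangle+o(R_k).$$

By (26), the left side equals $\sum_{l\ge k}t_l\langle\nabla f^0(\hat x),e_l\rangle=-\sqrt\varepsilon R_k+o(R_k)$. Since $\|\hat x-x_k\|\le R_k$, we obtain (24).

Next we show that, for large $l$,

$$d_{l+1}\ne d_l\quad\text{implies}\quad R_{l+1}\le C\sigma_lt_l.\tag{28}$$

Take the scalar product of $d_{l+1}$ with (3), written at $\hat x$ for $I=I_l$. This yields

$$\sum_{i\in I_l}\xi^i_{I_l}(\hat x)\langle\nabla f^i(\hat x),d_{l+1}\rangle=\sqrt\varepsilon\,(\langle d_l,d_{l+1}\rangle-1)<0.$$

Some $i\in I_l$ therefore has $\langle\nabla f^i(\hat x),d_{l+1}\rangle\ge c_0$, where $c_0>0$ is independent of $l$ because there are finitely many cases. This index is not in $I_{l+1}$, so $f^i(\hat x)=-\varepsilon\le f^i(x_l)$. By (24), convexity and (19),

$$\tfrac12c_0R_{l+1}\le f^i(\hat x)-f^i(x_{l+1})\le f^i(x_l)-f^i(x_{l+1})\le\sigma_lt_l,$$

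which is (28).

Since $\Delta_k\to0$, there are infinitely many $k$ such that $\|\Delta_l\|\le\|\Delta_k\|$ for all $l\ge k$. Take such a $k$, large, and write

$$\hat x-x_k-R_kd_k=\sum_{l\ge k}t_l(e_l-d_k).$$

We bound the terms before the first change of $d_l$ by (26). The remaining terms, if there are any, have total norm at most $CR_k\omega_k$, by (28) and (19). Thus

$$\|\hat x-x_k-R_kd_k\|\le CR_k(\|\Delta_k\|+\omega_k).$$

Together with (27), this gives

$$S_k\le R_k\big[\tfrac12B^2\sqrt\varepsilon\,\omega_k^2+C\|\Delta_k\|(\|\Delta_k\|+\omega_k)\big].$$

Applying the inequality of the arithmetic and geometric means to the term $C\|\Delta_k\|\omega_k$ yields (25). Q.E.D.

As a first consequence, the matching of tolerance and problem in theorem (13) cannot be avoided.

(29) **Theorem :** Suppose that all the $f^i$ are of class $C^2$ and that the algorithm jams. Then, for some set $I$ and some integer $N\ge0$, the number $2^{-N}\bar\varepsilon$ is a critical value of $\|p_I(\cdot)\|^2$, regarded as a function on the open set where $F_I$ has independent columns.

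Hence the admissible tolerances for which some starting point leads to jamming have measure zero if the $f^i$ are of class $C^{n+1}$. If the $f^i$ are polynomials, each bounded interval contains only finitely many such tolerances.

*Proof:* Here $\omega_k$ and $\Delta_k$ are $O(R_k)$. By (25), $S_k=O(R_k^3)$ along a subsequence, on which we may take $(I_k,L_k,d_k)=(I,L,d)$ to be fixed. By (24), $S_k=R_k^2(\langle d,\nabla^2L(\hat x)d\rangle+o(1))$. The Hessian is positive semidefinite, so $\nabla^2L(\hat x)d=0$.

Differentiating (3), and using $F_I^Tp_I=0$, shows that the gradient of $\|p_I\|^2$ at $\hat x$ is $2\nabla^2L(\hat x)p_I(\hat x)=0$. By (21), the value of $\|p_I\|^2$ there is $\varepsilon$, which has the form $2^{-N}\bar\varepsilon$.

The remaining assertions follow from two standard facts. The critical values of a real function of class $C^n$ on an open subset of $R^n$ have measure zero [10]. Those of a rational function are finite in number [11, section 9.6]. Q.E.D.

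## IV. STRONGLY CONVEX COST FUNCTIONS

(30) **Definition :** For $\alpha_0,\alpha\in(0,1]$, let $\mathcal P(\alpha_0,\alpha)$ be the class of problems (1) in which $f^0-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, $\nabla f^0$ is locally Hölder with exponent $\alpha_0$, and $\nabla f^1,\dots,\nabla f^m$ are locally Hölder with exponent $\alpha$.

(31) **Theorem :** Consider a problem in $\mathcal P(\alpha_0,\alpha)$ with $\alpha_0>1/3$.

(i) If $\alpha>1/2$, then, for every admissible tolerance and every feasible starting point, the algorithm stops at the solution or converges to it.

(ii) If $\alpha=1/2$, the same holds for every admissible tolerance below a positive bound which depends only on the problem.

*Proof:* The solution is unique and the iterates are bounded, so it suffices to exclude jamming. Suppose that the algorithm jams. By strong convexity and (24),

$$S_k\ge\mu\|x_k-\hat x\|^2=(\mu+o(1))R_k^2.\tag{32}$$

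Let $\gamma=\min\{\alpha_0,\alpha\}>1/3$, and let $q$ be $L_k$ minus its affine approximation at $\hat x$. Then $q\ge0$, $\nabla q(x_k)=\Delta_k$, and $q(x_k)\le S_k$ by convexity. Evaluating $q$ at a small distance $\tau$ from $x_k$ in the direction $-\Delta_k$, we get

$$0\le S_k-\tau\|\Delta_k\|+C\tau^{1+\gamma}.$$

The choice $\tau=(\|\Delta_k\|/2C)^{1/\gamma}$ gives $\|\Delta_k\|=O(S_k^{\gamma/(1+\gamma)})$, and this is $o(S_k^{1/4})$ because $\gamma>1/3$. By (32), $R_k\|\Delta_k\|^2=o(S_k)$.

Let $H$ be a Hölder constant for the constraint gradients on a compact set containing the late iterates, so that $\omega_k\le HR_k^\alpha$. From (25) and (32), for infinitely many $k$,

$$\mu+o(1)\le B^2H^2\sqrt{\bar\varepsilon}\;R_k^{2\alpha-1}.\tag{33}$$

This is impossible if $\alpha>1/2$, which proves (i).

For (ii) we must choose $B$ and $H$ independently of the sequence. Fix an admissible tolerance $\varepsilon^*$. Independence of the active gradients provides a point $\bar x$ with $f^i(\bar x)<0$ for all $i\ge1$. Decreasing $\varepsilon^*$, we may assume that $f^i(\bar x)\le-\varepsilon^*$. If $\bar\varepsilon\le\varepsilon^*$, then $f^i(\bar x)\le f^i(\hat x)$ for $i\in I_k$. Since $L_k$ is strongly convex with modulus $\mu$,

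$$f^0(\hat x)-f^0(\bar x)\le L_k(\hat x)-L_k(\bar x)\le\frac{\|\nabla L_k(\hat x)\|^2}{2\mu}\le\frac{\varepsilon^*}{2\mu}.$$

The late iterates therefore lie in the fixed compact set $\{x\in\Omega\mid f^0(x)\le f^0(\bar x)+\varepsilon^*/\mu\}$. Choose $B$ and $H$ for this set. Then (33) fails as soon as $B^2H^2\sqrt{\bar\varepsilon}<\mu$. Q.E.D.

We now show that neither exponent can be lowered, beginning with that of the constraints.

(34) **Theorem :** Let $0<\alpha\le1/2$. Consider the problem in $R^4$ with the constraints (8) and

$$\Lambda=2/\alpha,\qquad\varphi(u_1,u_2)=(u_2^2-u_1)_+^{1+\alpha},\qquad f^0=\tfrac12\big(\|u\|^2+y^2+(y+z)^2\big).$$

It belongs to $\mathcal P(1,\alpha)$, and every tolerance is admissible. If $\alpha<1/2$, then for every $\bar\varepsilon>0$ the algorithm jams from some starting point. If $\alpha=1/2$, this is true for every $\bar\varepsilon\ge6$.

*Proof:* Only the assertions on jamming need proof. The solution is the origin, with cost $0$. Define $\lambda>0$ by $\lambda^2+\lambda=\bar\varepsilon$, and let $\hat u=(\lambda,\sqrt\lambda)$, so that $\|\hat u\|^2=\bar\varepsilon$. For $\tau\ge0$ put

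$$\psi(\tau)=\varphi((1+\tau)\hat u)=(\lambda\tau(1+\tau))^{1+\alpha}.$$

We shall show that, for small $\tau_0$, the algorithm never leaves the set of points with

$$u=(1+\tau)\hat u,\quad0<\tau<\tau_0,\quad y+z=-\psi(\tau),\quad\tfrac12\Lambda\bar\varepsilon\le y\le\Lambda\bar\varepsilon-\tau.\tag{35}$$

This suffices, since the set is bounded and the cost exceeds $\bar\varepsilon/2$ on it.

At such a point $I_{\bar\varepsilon}=\{1,2\}$. In the notation of lemma (9), $a=u$, $b=y-\psi$ and $c=-\psi$. As $\tau\to0$ we have $\nabla\varphi\to0$ and

$$\rho=(1+\tau)\psi'-\psi\sim(1+\alpha)\lambda^{1+\alpha}\tau^\alpha,\qquad\|a\|^2+c^2-\bar\varepsilon\sim2\bar\varepsilon\tau.$$

If $\alpha<1/2$, condition (11) therefore holds for small $\tau$. If $\alpha=1/2$, it holds for small $\tau$ provided that $\frac94\lambda^3>2(\lambda^2+\lambda)$, which is the case when $\lambda\ge2$, that is, when $\bar\varepsilon\ge6$. The other hypotheses of the lemma also hold for small $\tau$, uniformly in $y$. The search direction is thus

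$$h=\Big(-u,\ \frac{2\rho}{2+\alpha},\ \psi\Big).$$

The $u$-component of $x+th$ reaches $\hat u$ at $\bar t=\tau/(1+\tau)$, and

$$f^2(x+\bar th)=-\psi+\bar t\Big(\frac{2\rho}{2+\alpha}+\psi\Big)=\Big(\frac{\alpha}{2+\alpha}+o(1)\Big)\psi>0.$$

On $[0,\bar t\,]$ the slope of the cost is $-\bar\varepsilon+o(1)$, and $y$ increases. Hence the step ends on $f^2=0$ at some $t\in(0,\bar t\,)$, and the new parameter $\tau'=\tau-t(1+\tau)$ lies in $(0,\tau)$. Once $\rho\le1$, the increase of $y$ is at most $t\le\tau-\tau'$. The new point therefore satisfies (35). Q.E.D.

For the exponent of the cost we need an interpolation lemma. It is a case of the convex extension theorem of Azagra, Le Gruyer and Mudarra [12], and we include a short proof.

(36) **Lemma :** Let $x_k,\pi_k\in R^n$ and $q_k\in R$ be bounded sequences. Suppose that, for some $\kappa>0$ and all $k,l$,

$$q_l-q_k-\langle\pi_k,x_l-x_k\rangle\ge\kappa\|\pi_l-\pi_k\|^4.$$

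Then there is a differentiable convex function $q$ on $R^n$, whose gradient is Hölder with exponent $1/3$, such that $\nabla q(x_k)=\pi_k$ for all $k$.

*Proof:* The function $\Phi(\pi)=\sup_l\{\langle x_l,\pi\rangle-q_l+\kappa\|\pi-\pi_l\|^4\}$ is finite, convex and superlinear. By hypothesis, the supremum at $\pi=\pi_k$ is attained for $l=k$, so $x_k\in\partial\Phi(\pi_k)$. The inequality $\|a+b\|^4+\|a-b\|^4\ge2\|a\|^4+2\|b\|^4$ gives

$$\Phi\big(\tfrac{\pi+\pi'}2\big)\le\tfrac12\Phi(\pi)+\tfrac12\Phi(\pi')-\tfrac\kappa{16}\|\pi-\pi'\|^4.$$

Hence $\langle x-x',\pi-\pi'\rangle\ge\frac\kappa4\|\pi-\pi'\|^4$ whenever $x\in\partial\Phi(\pi)$ and $x'\in\partial\Phi(\pi')$.

Let $q$ be the conjugate of $\Phi$. It is finite, and $\partial q=(\partial\Phi)^{-1}$. By the last inequality, this map is single-valued and Hölder with exponent $1/3$. Q.E.D.

(37) **Theorem :** There is a problem in $R^4$ of class $\mathcal P(1/3,1)$, with one linear and one quadratic constraint, on which the algorithm jams with the admissible tolerance $\bar\varepsilon=1$.

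*Proof:* Take the constraints (8) with $\Lambda=17/15$ and $\varphi(u_1,u_2)=\frac12u_1^2$. For $k\ge k_0$, where $k_0$ is large, let $\theta_k=4^{-k}$, $G_k=(1-\theta_k^2+\theta_k^4)^{1/2}$, and

$$x_k=\big(\theta_k^2,\ \tfrac{20}{21}\theta_k^3,\ 1-\tfrac12\theta_k^4,\ -1\big),\qquad g_k=G_k(1,\theta_k,0,0),\qquad V_k=\theta_k^2+\tfrac14\theta_k^4.$$

We first construct a cost with $\nabla f^0(x_k)=g_k$. Let $l\ne k$ and $M=\max\{\theta_k,\theta_l\}$. Since $G_k=1-\frac12\theta_k^2+O(\theta_k^4)$, the quantity $D_{lk}=V_l-V_k-\langle g_k,x_l-x_k\rangle$ satisfies

$$D_{lk}=\tfrac14\theta_l^4-\tfrac{20}{21}\theta_k\theta_l^3+\tfrac12\theta_k^2\theta_l^2+\tfrac{17}{84}\theta_k^4+O(M^6).$$

If $\theta_l\ge4\theta_k$, the first two terms add up to at least $\theta_l^4/84$. If $\theta_l\le\theta_k/4$, the second and third have a nonnegative sum. Thus $D_{lk}\ge M^4/100$ when $k_0$ is large.

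We also have $\|x_l-x_k\|=O(M^2)$ and $\|g_l-g_k\|=O(M)$. Hence there are $\mu,\kappa>0$ such that $\pi_k=g_k-\mu x_k$ and $q_k=V_k-\frac\mu2\|x_k\|^2$ satisfy

$$q_l-q_k-\langle\pi_k,x_l-x_k\rangle=D_{lk}-\tfrac\mu2\|x_l-x_k\|^2\ge\kappa\|\pi_l-\pi_k\|^4.$$

Take $q$ from lemma (36) and set $f^0=q+\frac\mu2\|\cdot\|^2$. The problem is then in $\mathcal P(1/3,1)$, and $\nabla f^0(x_k)=g_k$.

We now check that the algorithm maps $x_k$ to $x_{k+1}$. At $x_k$ we have $-1<f^1<0$ and $f^2=0$. In lemma (9), $\|a\|^2=1+\theta_k^6$, $b=c=0$ and $\rho=G_k\theta_k^2$, so the lemma applies, with condition (10), for large $k_0$. The search direction is $h=(-G_k,\,-G_k\theta_k,\,\frac{17}{32}\rho,\,0)$, and

$$f^2(x_k+th)=-\tfrac{15}{32}\rho t+\tfrac12G_k^2t^2.$$

The feasible segment ends at $t=15\theta_k^2/(16G_k)$, where

$$th=\big(-\tfrac{15}{16}\theta_k^2,\ -\tfrac{15}{16}\theta_k^3,\ \tfrac{255}{512}\theta_k^4,\ 0\big)=x_{k+1}-x_k.$$

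The points $x_k$ tend to $\hat x=(0,0,1,-1)$, and by continuity $\nabla f^0(\hat x)=(1,0,0,0)$. For large $k_0$ the cost therefore decreases along each of these segments, and the algorithm started at $x_{k_0}$ constructs $\{x_k\}$.

The only constraint active at $\hat x$ has gradient $(0,0,1,1)$, so $\hat x$ is not optimal. Q.E.D.

The classes $\mathcal P(\alpha_0,\alpha)$ grow as either exponent decreases. Theorems (31), (34) and (37) therefore give the following result.

(38) **Corollary :** The algorithm (5) is free of jamming for all problems in $\mathcal P(\alpha_0,\alpha)$, all admissible tolerances and all feasible starting points if and only if $\alpha_0>1/3$ and $\alpha>1/2$.

## CONCLUSION

The ε procedure ensures that $\langle\nabla f^i,v\rangle\le-\varepsilon$ for the nearly active constraints, but it does not bound $v$. When a constraint is released for an arbitrarily small gain in the projected gradient, the direction can become nearly tangent to a curved boundary. The thresholds $1/3$ and $1/2$ mark exactly when strong convexity rules out an infinite succession of such steps.

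The same analysis indicates a repair. If step 3 requires $\|p_{I-j}\|^2>2\varepsilon$, the proof of lemma (18) goes through, with one constant changed, as far as (22). There $\|p_{I-j}\|^2-\|p_I\|^2$ would have to exceed $\inf\varepsilon_k>0$ and also tend to zero. With this change, the conclusion stated in [1] holds under its original hypotheses.

We do not know whether the smoothness $C^{n+1}$ in theorem (29) can be replaced by a condition independent of the dimension.
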